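# PINNING THE CONSTANT: ASYMPTOTICALLY EXACT IDENTITY TESTING AT FIXED ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sample complexity of testing against a known null $q$ at total-variation radius $\varepsilon$ is now known up to a constant factor. We determine it up to a factor $1+o(1)$, for any fixed pair of error probabilities and every sequence of nulls whose effective dimension diverges. The condition $\max_iq_i=o((1-\varepsilon)^3)$ suffices, so all Zipf envelopes are covered. The answer is the threshold of a Poisson collision experiment, and linear programs of size independent of the alphabet approximate it to any accuracy. For the harmonic law and every fixed $\varepsilon\in(0,1)$,

$$N^*(q,\varepsilon)=(c_\infty+o(1))\,e^{-\gamma\varepsilon/2}\,k^{(1-\varepsilon)/2}\log k .$$

Here $\gamma$ is Euler's constant, and $c_\infty$ is defined by a testing problem for a Poisson process on the half-line that involves neither $k$ nor $\varepsilon$. The upper bound applies a monotone rule to one quadratic statistic and a vector of collision counts. The lower bound simulates a whole family of sign and thinning priors through a single channel.

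## 1 INTRODUCTION

An identity tester knows a distribution $q$ on $[k]$, receives samples from $p$, and must tell $p=q$ from $d_{TV}(p,q)>\varepsilon$. The bounds of Valiant & Valiant (2017) on its cost match only after $\varepsilon$ is rescaled, and Canonne (2024) asked for a characterization at the exact radius. The basic example is the harmonic law

$$q_i=\frac1{iH_k},\qquad H_k=\sum_{j\le k}\frac1j. \tag{1}$$

Dewasurendra (2026) found the order of the sample complexity for all nulls $q_i\asymp 1/(Li)$, at error $1/3$ and $\varepsilon\le1/3$. For (1) and fixed $\varepsilon$, it is $k^{(1-\varepsilon)/2}\log k$. Subsequent work gives the order for every null and confidence level (Zhang, 2026).

These results leave the leading constant open. The usual routes to a sharp constant are error exponents and normal approximation, and neither applies to (1) at fixed radius and error. At the critical sample size, the tail of mass $\varepsilon$ produces only a bounded expected number of collisions. Their full joint law matters, and so does the adversary's freedom to randomize the profile by which it thins the tail. We identify an experiment that retains exactly this information.

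**Contributions.**

1. We determine the minimax risk up to $o(1)$, and the sample complexity up to $1+o(1)$, whenever an explicit effective dimension diverges. No shape assumption is placed on $q$.
2. For the harmonic law we identify the limiting constant in every regime in which $ke^{-\varepsilon H_k}\to\infty$. We also derive closed forms for general nulls at fine accuracy and for the uniform null at fixed accuracy.
3. We reduce the problem to an experiment of bounded dimension, which gives an approximation scheme.
4. We show that a small proportional increase in sample size lowers the risk by a definite amount. This converts approximations of risk into approximations of sample complexity.

## 2 RELATED WORK

**Constant-factor characterizations.** The bounds of Valiant & Valiant (2017) and Blais et al. (2017) lose a constant inside the radius. Dewasurendra (2026) removes this loss for Zipfian nulls, using a tail-collision statistic and a graded-thinning prior. We build on both ideas. Zhang (2026) treats all nulls, radii and confidence levels, and credits the constant-error case to several 2026 manuscripts, including one by Qin. Zhang also explains the cost of random signs and deletions by the factor by which they inflate expected collision counts. Our theorem makes that picture exact.

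**Sharp constants.** For the uniform null and vanishing error, see Huang & Meyn (2013) and Gupta & Price (2022). The inverse of our function $a$ already appears in the former. Dang et al. (2023) optimize additive tests for a general null, with a lower bound in a limit that splits every atom into infinitely many copies. Kipnis (2026) describes the exact Gaussian risk of uniformity testing in an intermediate regime. Gaussian and infinitely divisible limits of minimax tests are classical in sequence models (Ingster & Suslina, 2003).

**Methods.** Random signs are due to Paninski (2008), and the weights $q_i^{-2/3}$ to Valiant & Valiant (2017). Comparison by simulation and local asymptotic normality follow Le Cam (1986). The detector in Appendix A follows Goldenshluger et al. (2015).

Table 1: The harmonic null at fixed radius and fixed error.

| Result | Nulls covered | Sample complexity for (1) |
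|---|---|---|
| Valiant–Valiant | general | polynomial gap |
| Dewasurendra | Zipfian | $\Theta(k^{(1-\varepsilon)/2}\log k)$ |
| Zhang | all | $\Theta(k^{(1-\varepsilon)/2}\log k)$ |
| Theorem 1 | diverging effective dimension | $(c_\infty+o(1))e^{-\gamma\varepsilon/2}k^{(1-\varepsilon)/2}\log k$ |

## 3 SETUP AND MAIN RESULT

Let $q_1\ge\dots\ge q_k>0$ and $0<\varepsilon<1$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *risk* of a testing problem is the infimum of the worst-case type-II error over randomized tests of level $\alpha$. It is zero if there are no alternatives. Let $N^*(q,\varepsilon)$ be the least sample size at which identity testing has risk at most $\beta$, and let $R(n)$ be its risk with $\mathrm{Poi}(n)$ samples. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

Define the concave $C^1$ function

$$a(v)=\begin{cases}\sqrt v/2,&0\le v\le1,\\ v/(1+v),&v\ge1.\end{cases}$$

It satisfies $v/(1+v)\le a(v)\le\sqrt v/2$. In the *collision experiment* we observe independent counts

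$$Y_i\sim\mathrm{Poi}\big(\tfrac12n^2q_i^2(1+v_i)\big),\qquad v_i\ge0,$$

and test $v=0$ against $\sum_iq_ia(v_i)\ge\varepsilon$. Let $R^{\rm col}(n)$ be its risk, and put $N^{\rm col}=\inf\{n>0:R^{\rm col}(n)\le\beta\}$. Both $R$ and $R^{\rm col}$ are nonincreasing, by Poisson thinning.

To define the effective dimension, put

$$v^*(u)=\min\{u^{-1/2},u^{-2/3}\},\qquad g=\min\{1,v^*\},\qquad \omega=u^2gv^*=\min\{u^{3/2},u^{2/3}\}.$$

Let $\tau>0$ be the unique solution of

$$\sum_iq_i\,a\big(v^*(q_i/\tau)\big)=\varepsilon, \tag{2}$$

and set

$$u_i=\frac{q_i}\tau,\qquad s^2=\sum_i\omega(u_i),\qquad n_0=\frac1{\tau s},\qquad d=\frac{s^2}{\max\{1,u_1^{2/3}\}}.$$

Appendix A shows that

$$d\ge(1-\varepsilon)^3/q_1,\qquad \sqrt d\le s\le n_0. \tag{3}$$

**Theorem 1 (Exact sample complexity).** *Along every sequence of pairs $(q,\varepsilon)$ with $d\to\infty$, the following hold.*

*(a) $\sup_{n>0}|R(n)-R^{\rm col}(n)|\to0$.*

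*(b) $N^*(q,\varepsilon)=(1+o(1))N^{\rm col}$, and both are $\Theta_{\alpha,\beta}(n_0)$.*

*(c) For each $\eta>0$ and all large $d$, one can compute $N^*$ within a factor $1+\eta$, given $\tau$, by one pass over $q$ followed by linear programs whose number and size depend only on $\alpha,\beta,\eta$.*

A Zipf envelope $1/(\kappa Li)\le q_i\le\kappa/(Li)$ has $q_1\le\kappa^2/H_k$. By (3), the theorem applies uniformly to this class and to all $\varepsilon\le1/3$ as $k\to\infty$.

For the harmonic law the collision experiment has a limit. Given $\ell\in(0,\infty]$, observe a Poisson process on $(e^{-\ell},\infty)$ with rate $\frac12c^2(1+v(t))$. Test $v=0$ against the functions $v\ge0$ with $\int g(t)v(t)\,dt<\infty$ and

$$\int_1^\infty a(v(t))\frac{dt}t\ \ge\ \int_{e^{-\ell}}^1\big(1-a(v(t))\big)\frac{dt}t. \tag{4}$$

Let $c_\ell=c_\ell(\alpha,\beta)$ be the infimum of those $c$ for which the risk is at most $\beta$.

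**Corollary 1 (The harmonic constant).** *Let $q$ be given by (1), and suppose $m=ke^{-\varepsilon H_k}\to\infty$. If $\varepsilon H_k\to\ell\in(0,\infty]$, then $0<c_\ell<\infty$ and*

$$N^*(q,\varepsilon)\sim c_\ell\,H_k\sqrt m .$$

*If $\varepsilon H_k\to0$, then $N^*(q,\varepsilon)\sim(3/2)^{3/2}(z_\alpha+z_\beta)\sqrt k/(H_k\varepsilon^2)$.*

**Corollary 2 (Closed forms).** *(a) If $\sum_i(q_i/q_1)^{2/3}\to\infty$ and $\varepsilon=o(q_k^{1/3}\sum_iq_i^{2/3})$, then*

$$N^*(q,\varepsilon)\sim\frac{z_\alpha+z_\beta}{2\sqrt2}\cdot\frac{\|q\|_{2/3}}{\varepsilon^2}.$$

*(b) For the uniform null, fixed $\varepsilon$ and $k\to\infty$, we have $N^*\sim\sqrt{2kW}$. Here $W$ is the least mean at which testing $\mathrm{Poi}(W)$ against $\mathrm{Poi}(W(1+a^{-1}(\varepsilon)))$ has risk at most $\beta$. If $\alpha=\beta=1/3$ and $\varepsilon\ge\log2/\log3$, then $W=(1-\varepsilon)(\log2)/\varepsilon$.*

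**Normalization.** We treat the discrete and continuous collision experiments together. A *frame* is a $\sigma$-finite Borel measure $\nu$ on the line, with a positive measurable function $u$ such that $\int\omega(u)\,d\nu=1$. We write $v^*,g,\omega$ for these functions evaluated at $u$.

For $\rho>0$ put $dw=\frac12\rho^2u^2d\nu$. A *profile* is a function $v\ge0$ with $\mathcal E(v)=\int gv\,dw<\infty$. We observe a Poisson process $Y$ of intensity $(1+v)\,dw$. Let $V_\rho(\theta)$ be the risk of testing $v=0$ against

$$\Gamma(v):=\int u\,\big(a(v)-a(v^*)\big)\,d\nu\ge\theta .$$

The frame of $(q,\varepsilon)$ gives each $i\in[k]$ mass $s^{-2}$ and value $u_i$. At $n=\rho n_0$,

$$\lambda_i:=nq_i=\frac{\rho u_i}s,\qquad w_i=\frac{\lambda_i^2}2,\qquad \Gamma(v)=\frac{\sum_i\lambda_ia(v_i)-n\varepsilon}{\rho s}, \tag{5}$$

so $R^{\rm col}(n)=V_\rho(0)$.

**The reduced experiment.** Fix large numbers $K$ and $J$. Put $G=\{u>J\}$ and $S=\{u\le1/J\}$. Cut the remaining values of $u$ along a geometric grid into at most $J^3$ *blocks* $b$, on each of which $u$ varies by a factor at most $1+J^{-2}$. Discard blocks of measure zero. Define

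$$\gamma_G=\int_G\omega\,d\nu,\qquad \gamma_S=\int_S\omega\,d\nu,\qquad W_b=w(b),\qquad\Lambda_b=\int_bu\,d\nu,$$

$$\sigma^2=\tfrac12\rho^2\gamma_G,\qquad B=\tfrac12\rho^2\gamma_S^2,\qquad \theta_0=\int u\,(a(v^*)-\mathbf 1_S)\,d\nu .$$

Call $G$ *active* if $\gamma_G\ge J^{-1/4}$. Put $A=\sigma^{3/2}/\rho^2$ if $G$ is active, and $A=0$ otherwise. Comparing $u$ and $u^2$ with $\omega$ gives

$$\sum_b\Lambda_b\le\sqrt J,\qquad\sum_bW_b\le\rho^2J^{4/3},\qquad w(S)\le\rho^2J^{-1/2}. \tag{6}$$

The reduced experiment consists of independent observations

$$Z\sim\mathcal N(h,1),\qquad Y_b\sim\mathrm{Poi}(W_b(1+v_b)),\qquad Y_S\sim\mathrm{Poi}(\mu).$$

Under the null, all parameters vanish. Let $F_\rho(\theta)$ be the risk against the parameters in the box $h\in[0,K]$, $v_b\in[0,J]$, $\mu\in[1/K,K]$ that satisfy

$$\Gamma^{\rm red}:=A\sqrt h+\sum_b\Lambda_ba(v_b)-\frac B\mu-\theta_0\ \ge\ \theta. \tag{7}$$

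**Proposition 1 (Comparison).** *Fix $\eta>0$ and a compact range of $\rho$ in $(0,\infty)$. If $K$ is large enough, and then $J$ is large enough, every frame and every $\theta$ satisfy*

$$F_\rho(\theta+\eta)-\eta\le V_\rho(\theta)\le F_\rho(\theta-\eta)+\eta, \tag{8}$$

*and every pair $(q,\varepsilon)$ with $d\ge J^{40}$ satisfies*

$$F_\rho(\eta)-\eta\le R(\rho n_0)\le F_\rho(-\eta)+\eta. \tag{9}$$

The next two sections prove this. There $K$ is fixed, and $o(1)$ refers to $J\to\infty$, uniformly in the instance, the alternative and $\rho$. A small excess in level is harmless: multiplying a test of level $\alpha+t$ by $\alpha/(\alpha+t)$ costs at most $t/\alpha$ in type-II error.

## 4 THE SCREENED-COLLISION UPPER BOUND

The function $a$ enters through a two-moment inequality. For $v\le1$, let $X_v=1\pm\sqrt v$ with a fair sign. For $v>1$, let $X_v$ equal $1+v$ with probability $1/(1+v)$, and $0$ otherwise.

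**Lemma 1 (Deficit and variance).** *If $X\ge0$ has mean $1$ and variance $v$, then $\mathbb E(1-X)_+\le a(v)$, with equality for $X_v$.*

*Proof.* Cauchy–Schwarz gives $\mathbb E(1-X)_+=\frac12\mathbb E|X-1|\le\sqrt v/2$. Also,

$$(1-X)_+\le(1-\pi X)^2\qquad(0\le\pi\le1/2). \tag{10}$$

For $v\ge1$, take expectations with $\pi=1/(1+v)$. Equality for $X_v$ is a direct calculation. $\square$

**Lemma 2 (Monotone rules).** *Any test in the reduced experiment can be replaced, with the same level and no loss of power at any parameter, by one that rejects exactly when $Y_S\ge1$ or $Z>\zeta((Y_b)_b)$. Here $\zeta$ takes values in $[-\infty,\infty]$ and is nonincreasing in each argument.*

The proof is in Appendix B. Fix such a rule that is nearly optimal for $F_\rho(-\eta)$. Let $N_i\sim\mathrm{Poi}(x_i)$ be the observed counts, where $x_i=np_i$. The tester has two stages, run on the same sample.

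**Screening.** Put $T=\frac12\sum_{i\in G}g_i((N_i-\lambda_i)^2-N_i)$. Reject if any of the following holds:

$$T>\log J,\qquad\sum_{i\notin G}\binom{N_i}2>J^2,\qquad\Big|\sum_if_i(N_i-\lambda_i)\Big|>sJ^{-6}.$$

Here $f$ ranges over $\mathbf 1_G$, the $\mathbf 1_b$, and $\sqrt u\,\mathbf 1_S$. Call $p$ *local* if the mean of each of these sums, including $T$, is at most twice its threshold in absolute value.

**Decision.** Let $Z=T/\sigma$ if $G$ is active, and let $Z$ be an independent standard normal otherwise. Let $Y_b$ and $Y_S$ be the sums of $\binom{N_i}2$ over $b$ and $S$. Apply the monotone rule, and also reject if $Z>K/2$.

**Lemma 3 (Screening).** *Screening rejects $q$ with probability $o(1)$, and rejects each nonlocal $p$ with probability $1-o(1)$. If $p$ is local and $G$ is active, then $(T-\mathbb E_pT)/\sigma$ is within $o(1)$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

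Appendix C proves the lemma. It remains to match each local alternative $p$ with a parameter of the reduced experiment.

**The law of the collisions.** For $i\notin G$, put $\tilde x_i=x_i\mathbf 1\{x_i\le s^{-1/2}\}$. Locality gives $\sum_{i\notin G}x_i^2\le4J^2$. Since $s\ge J^{20}$, the truncation removes intensity at most $4J^2\sqrt s\le sJ^{-6}$. It can only increase the deficits $(\lambda_i-x_i)_+$. By monotonicity, it can also only increase the probability that the decision stage accepts.

For $N\sim\mathrm{Poi}(x)$ with $x\le1$, the law of $\binom N2$ is within $O(x^3)$ of $\mathrm{Poi}(x^2/2)$ in total variation. Under $\tilde x$, the collision counts are therefore jointly within $O(J^2s^{-1/2})$ of independent Poisson variables with means

$$\mu_b=\tfrac12\sum_{i\in b}\tilde x_i^2,\qquad\mu_S=\tfrac12\sum_{i\in S}\tilde x_i^2 .$$

They are independent of $Z$. Set $h=\mathbb E_pT/\sigma$ if $G$ is active, and $h=0$ otherwise. Put

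$$v_b=(\mu_b/W_b-1)_+,\qquad\mu=\max\{\mu_S,1/K\}.$$

From $\tilde x_i^2\ge2\lambda_i\tilde x_i-\lambda_i^2$ and $|\sum_{i\in b}(\tilde x_i-\lambda_i)|\le3sJ^{-6}$, we get

$$W_b-\mu_b\le2J^{-2}W_b+3\rho J^{-5}.$$

By (6), the right sides sum to $o(1)$. Raising the Poisson means to $W_b(1+v_b)$ and $\mu$ thus changes the law by at most $1/K+o(1)$.

**The distance constraint.** We bound the deficit on each class in units of $\rho s$.

On $G$, write $\Delta_i=x_i-\lambda_i$, so that $\mathbb E_pT=\frac12\sum_Gg_i\Delta_i^2$. The deficit equals $\frac12\sum_G|\Delta_i|-\frac12\sum_G\Delta_i$. Cauchy–Schwarz and locality give

$$\frac1{\rho s}\sum_G(\lambda_i-x_i)_+\le\frac1\rho\sqrt{\tfrac12\gamma_G\,\mathbb E_pT}+o(1)=A\sqrt h+o(1). \tag{11}$$

When $G$ is inactive, this uses $\gamma_G\mathbb E_pT\le2J^{-1/4}\log J$.

On a block, let $X=\tilde x_i/\lambda_i$, with $i\in b$ drawn proportionally to $\lambda_i$. Then

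$$\mathbb EX=1+e_b,\qquad\Lambda_b|e_b|=O(J^{-6}),\qquad\mathbb EX^2\le(1+J^{-2})(1+v_b).$$

Apply Lemma 1 to $X/(1+e_b)$ if $e_b\ge0$, and to $X+|e_b|$ otherwise. This gives

$$\mathbb E(1-X)_+\le|e_b|+a\big(v_b+J^{-2}(1+v_b)+2|e_b|\big)\le a(v_b)+J^{-1}+|e_b|+\sqrt{|e_b|}.$$

The last step uses subadditivity of $a$, together with $a'(v_b)=(1+v_b)^{-2}$ when $v_b\ge1$. By (6) and Cauchy–Schwarz,

$$\frac1{\rho s}\sum_b\sum_{i\in b}(\lambda_i-\tilde x_i)_+\le\sum_b\Lambda_ba(v_b)+o(1). \tag{12}$$

On $S$, use (10) with $X=\tilde x_i/\lambda_i$ and $\pi_i=t\sqrt{u_i}$, where $t=\rho^2\gamma_S/(2\mu)$. Since $t\le\rho^2K/2$, we have $\pi_i\le1/2$ for large $J$. Locality controls the linear term, so

$$\frac1{\rho s}\sum_S\big[(\lambda_i-\tilde x_i)_+-\lambda_i\big]\le-2t\gamma_S+\frac{2t^2\mu}{\rho^2}+o(1)=-\frac B\mu+o(1). \tag{13}$$

The total deficit exceeds $n\varepsilon=\rho s\theta_0+\sum_S\lambda_i$. Adding (11)–(13) therefore gives $\Gamma^{\rm red}\ge-o(1)$.

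**The two errors.** If $h>K$ or $\mu>K$, the tester accepts with probability at most $\Phi(-K/2)+e^{-K}+o(1)$. Otherwise, cap each $v_b$ at $J$. This increases the acceptance probability and lowers $\Gamma^{\rm red}$ by at most $J^{-1/2}$. The resulting parameter is an alternative for $F_\rho(-\eta)$.

Under $q$, no intensity is truncated, $\mu_b=W_b$, and $\mu_S=o(1)$. The level is thus at most $\alpha+\Phi(-K/2)+o(1)$. Taking $K$ large proves the upper bound in (9).

**General frames.** Use a monotone rule nearly optimal for $F_\rho(\theta-\eta)$, with $T=\int_Gg\,d(Y-w)$, $Y_b=Y(b)$ and $Y_S=Y(S)$. Screen only by $T>\log J$.

The variable $T$ has jumps at most $J^{-2/3}$, and its variance lies between $\sigma^2$ and $\sigma^2+J^{-2/3}\mathbb E_vT$. Chebyshev's inequality and the central limit theorem give the conclusions of Lemma 3. The counts are exactly Poisson, with $v_b=W_b^{-1}\int_bv\,dw$ and $\mu_S=\int_S(1+v)\,dw$.

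The bounds (11)–(13) hold with $\int ua(v)\,d\nu$ in place of the normalized deficit. On $G$, use $a(v)\le\sqrt v/2$ and Cauchy–Schwarz. On $b$, Jensen's inequality gives the bound $\Lambda_ba((1+J^{-2})v_b)$. On $S$, use $a(v)\le1-2\pi+\pi^2(1+v)$, which is (10) averaged over $X_v$. The error analysis above now proves the upper bound in (8).

## 5 THE SIMULATION LOWER BOUND

We turn any test $\phi$ for the collision problem or the sampling problem into a test for the reduced experiment. The channel does not depend on the alternative, so it handles all profiles at once.

To a parameter in the box, associate the profile

$$v=\begin{cases}(h/\sigma)\,g&\text{on }G\text{ if active, and }0\text{ on }G\text{ otherwise},\\ v_b&\text{on }b,\\ y\,u^{-1/2}&\text{on }S,\quad y=\min\{J,\,2\mu/(\rho^2\gamma_S)\}.\end{cases} \tag{14}$$

On $G$ we have $v=o(1)$, and hence $\int_Gua(v)\,d\nu=A\sqrt h$. On $S$, the inequality $1-a(v)\le1/v$ bounds $\int_Su(1-a(v))\,d\nu$ by $\gamma_S/y\le B/\mu+1/J$. Consequently,

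$$\Gamma(v)\ge\Gamma^{\rm red}-1/J,\qquad\int_Sv\,dw\le\mu. \tag{15}$$

In the sampling problem, the *prior of $v$* draws independent intensities $x_i=\lambda_iX_{v_i}$. The next two lemmas are proved in Appendix D.

**Lemma 4 (Gaussian channel).** *There is a channel from $Z$ to the observations on $G$ whose output, for every $h\in[0,K]$, is within $o(1)$ in total variation of their law under (14). This holds for the collision experiment. It also holds for the sample counts under the prior of $v$.*

**Lemma 5 (From collisions to counts).** *For $i\notin G$, output $N_i=2$ if $Y_i\ge1$, and an independent $\mathrm{Bernoulli}(\lambda_i)$ variable otherwise. Under $v=0$ or any profile (14), the output is within $o(1)$ in total variation of the sample counts outside $G$ under the prior of $v$.*

The reduced test rejects if $Y_S\ge1$. Otherwise it generates data on $G$ by Lemma 4, scatters $Y_b$ independent points over each block proportionally to $w$, and draws a null collision process on $S$. For the sampling problem it then applies Lemma 5. Finally, it runs $\phi$.

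The level is at most $\alpha+o(1)$. Under an alternative, $Y_S=0$ has probability $e^{-\mu}$. The likelihood ratio of the collision process on $S$ under $v$ is everywhere at least $\exp(-\int_Sv\,dw)\ge e^{-\mu}$. Therefore the reduced test accepts with probability at most $o(1)$ plus the probability that $\phi$ accepts under $v$, or under its prior. With (15), this proves the lower bound in (8).

For (9), we must check that the prior produces valid alternatives. If $G$ is active, then

$$\max_G\lambda_iv_i\le\frac{K\rho}{\sigma\sqrt d}=o(1),\qquad\sum_G\lambda_i\le\min\{n,\rho s^2/\sqrt d\}. \tag{16}$$

Both bounds use $u_1^{1/3}\le s/\sqrt d$. Outside $G$, (6) and (15) give $\sum\lambda_i^2v_i=O(J^{7/3})$. By (3),

$$\sum_i\operatorname{Var}x_i=o(\min\{n,s^2\}).$$

Write $|x|=\sum_ix_i$ and $p=x/|x|$. Since $|x|=n+o_P(\sqrt n)$, Poisson counts with means $x$ and $np$ have total-variation distance $o_P(1)$. Each deficit is a 1-Lipschitz function of $x_i$. If $\Gamma^{\rm red}\ge\eta$, then Lemma 1, (5), (15) and Chebyshev's inequality give

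$$n\,d_{TV}(p,q)\ge\sum_i(\lambda_i-x_i)_+-\big||x|-n\big|\ge n\varepsilon+\rho s(\eta-1/J)-o_P(s).$$

Thus $p$ is $\varepsilon$-far with probability $1-o(1)$. Under the prior, $\phi$ accepts with probability at most its worst-case type-II error plus $o(1)$. This completes the proof of Proposition 1.

## 6 WHY THE RISK DETERMINES THE SAMPLE SIZE

Two further facts are needed. The risk must be insensitive to the small offsets in Proposition 1, and it must not stay flat as $n$ grows. The first is part of the following lemma, proved in Appendix A.

**Lemma 6 (Scale and stability).** *The following hold uniformly over frames.*

*(a) $1-\alpha-\rho\le V_\rho(0)\le1-\alpha-c(\rho)$ for some $c(\rho)>0$, and $V_\rho(0)\to0$ as $\rho\to\infty$.*

*(b) For $\rho$ in a compact subset of $(0,\infty)$, the functions $\theta\mapsto V_\rho(\theta)$ are uniformly equicontinuous.*

Proposition 1 gives, for large $d$,

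$$V_\rho(2\eta)-2\eta\le R(\rho n_0)\le V_\rho(-2\eta)+2\eta .$$

Lemma 6(b) now proves Theorem 1(a) on compact ranges of $\rho$. Lemma 6(a) and monotonicity extend it to all $\rho$.

Let $\bar R(n)$ be the risk with exactly $n$ samples. Fixed and Poisson sample sizes simulate each other with a factor $1+o(1)$ in size and $o(1)$ in risk, and $n_0\to\infty$. Lemma 6(a) therefore gives $N^*=\Theta(n_0)$. It also gives, for fixed $\eta>0$ and large $d$, a test $\psi$ on $j=\lceil\eta n_0\rceil$ samples with

$$\mathbb E_p\psi-\mathbb E_q\psi\ge c_\eta>0\quad\text{for every $\varepsilon$-far }p.$$

**Lemma 7 (Strict improvement).** *With $c'=c_\eta j/(n+j)$,*

$$\bar R(n+2j)\le\bar R(n)-c'\bar R(n)\big(1-\bar R(n)\big).$$

*Proof.* Let $\phi$ be an optimal test on $n$ samples. Let $\bar\phi$ be its average over all ordered choices of $n$ observations out of $n+j$. The variance inequality for U-statistics (Hoeffding, 1948) states that $\operatorname{Var}_p\bar\phi\le\frac n{n+j}\operatorname{Var}_p\phi$. With $P=\mathbb E_p\phi$, it follows that

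$$\mathbb E_p[\bar\phi(1-\bar\phi)]=P(1-P)-\operatorname{Var}_p\bar\phi\ge\frac j{n+j}P(1-P).$$

Run $\psi$ on $j$ fresh samples and use the test

$$\bar\phi+\bar\phi(1-\bar\phi)(\psi-\mathbb E_q\psi)\in[0,1].$$

Its level equals that of $\phi$. Its type-II error is at most $(1-P)(1-c'P)$, which decreases in $P$. $\square$

Apply the lemma at $n=N^*$, where $\bar R\le\beta$. Apply it again at $n=N^*-1-2j$, using $\bar R(N^*-1)>\beta$ and $\bar R\le1-\alpha$. After Poissonizing and rescaling $\eta$, we find that for each small $\eta>0$ there is $c>0$ such that eventually

$$R((1+\eta)N^*)\le\beta-c,\qquad R((1-\eta)N^*)\ge\beta+c. \tag{17}$$

Together with part (a), this proves Theorem 1(b). Part (c) and the corollaries are proved in Appendix E.

## 7 LIMITATIONS AND CONCLUSION

Some dimension condition is necessary. For $q=(1/2,1/2)$ and $\varepsilon\to0$, put $z=z_\alpha+z_\beta$. Normal approximation gives $N^{\rm col}\sim z/(2\varepsilon^2)$, whereas $N^*\ge(1-o(1))z^2/(4\varepsilon^2)$. These disagree when $z>2$. Our error probabilities are fixed, and we give no convergence rate. We also have no closed form for $c_\ell$, although Theorem 1(c) approximates it.

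Within this scope, identity testing has the same limiting risk as the collision experiment. Frequent symbols contribute one Gaussian observation, intermediate symbols contribute Poisson counts, and the rarest symbols contribute only whether any of them repeats. Equation (7) gives the distance an adversary gains from each class, and this fixes the leading constant.

## A COLLISION-EXPERIMENT ESTIMATES

*Proof of (3).* The inequality $\omega(u)\le u$ gives $s^2\le1/\tau$, so $s\le n_0$. The bound $d\le s^2$ is immediate.

Since $1-a(v^*(u))\le\min\{1,\sqrt u\}$, equation (2) gives

$$\sum_iu_i\min\{1,\sqrt{u_i}\}\ge(1-\varepsilon)u_1/q_1,\qquad\sqrt{u_1}\ge1-\varepsilon .$$

If $u_1\ge1$, then $s^2$ is at least $u_1^{-1/3}$ times this sum, so $d\ge(1-\varepsilon)/q_1$. If $u_1<1$, then $d$ equals the sum, so $d\ge(1-\varepsilon)^3/q_1$. $\square$

*Proof of Lemma 6.* Direct differentiation gives

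$$\omega/4\le uv^*a'(v^*)\le\omega,\qquad a'(Mv)\ge a'(v)/M^2\quad(M\ge1). \tag{18}$$

Write $y=v/v^*$, so that $\mathcal E(v)=\frac12\rho^2\int y\,\omega\,d\nu$. By concavity and (18), $\Gamma(v)$ is well defined in $[-\infty,\infty)$.

Poisson processes with intensities $f\,dw$ and $f'dw$ have Hellinger affinity $\exp(-\frac12\int(\sqrt f-\sqrt{f'})^2dw)$. For $0\le t\le1$,

$$\big(\sqrt{1+v+tv^*}-\sqrt{1+v}\big)^2\le\min\{tv^*,(tv^*)^2\}\le t\,gv^*.$$

The laws under $v$ and $v+tv^*$ are thus within $\rho\sqrt t$ in total variation. Since $\Gamma(v^*)=0$, the lower bound in (a) follows.

If $\Gamma(v)\ge0$, concavity gives $\int uv^*a'(v^*)(y-1)\,d\nu\ge0$. By (18), $\mathcal E(v)\ge\rho^2/8$. Let $U=\int g\,d(Y-w)$, and note that $\int g^2dw\le\rho^2/2$. The Poisson exponential formula gives, for $0\le t\le1$,

$$\log\mathbb E_0e^{tU}\le\tfrac12t^2\rho^2,\qquad\log\mathbb E_ve^{-tU}\le\tfrac12t^2\rho^2-\tfrac1{16}t\rho^2 .$$

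Take $t=1/32$. A constant shift $D$ of $tU$ then has both $\mathbb E_0e^D$ and $\mathbb E_ve^{-D}$ at most $e^{-\rho^2/2048}$. The test $\psi=e^D/(e^D+e^{-D})$ has both errors at most $\frac12e^{-\rho^2/2048}$, which proves the claim for $\rho\to\infty$. For any $\rho$, the test $\alpha+\min\{\alpha,1-\alpha\}(\psi-\mathbb E_0\psi)$ proves the remaining bound in (a).

For (b), take a test against $\Gamma\ge\theta+\delta$, and reject in addition when $U>M$. This adds $O(M^{-2})$ to the level. Under $v$, the statistic $U$ has mean $\mathcal E(v)$ and variance at most $\rho^2/2+\mathcal E(v)$. Profiles with $\mathcal E(v)>2M$ are therefore accepted with probability $O(1/M)$. For every other profile and $0<t\le1$, (18) and Jensen's inequality give

$$\Gamma(v+tv^*)\ge\Gamma(v)+\frac t4\int\frac{\omega\,d\nu}{(1+y)^2}\ge\Gamma(v)+\frac t4\big(1+4M/\rho^2\big)^{-2}.$$

If $\delta$ is at most this last increment, then

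$$0\le V_\rho(\theta)-V_\rho(\theta+\delta)\le\rho\sqrt t+O(1/M).$$

Choose $M$ large and $t$ small. $\square$

## B THE MONOTONE-RULE LEMMA

*Proof of Lemma 2.* Rejecting on $\{Y_S\ge1\}$ costs nothing under the null. On $\{Y_S=0\}$, fix all observations except one. The remaining observation has a monotone likelihood ratio, and its parameter is at least its null value. Replace this section of the test by the randomized upper-tail test with the same null mean. By the Neyman–Pearson lemma and independence, the level is unchanged and no power decreases.

An upper-tail test is pointwise nondecreasing in its level. The replacement therefore preserves any monotonicity already obtained in other coordinates. Apply it to each $Y_b$ in turn, and finally to $Z$. The last step produces the threshold $\zeta$. $\square$

## C DETAILS OF THE UPPER BOUND

*Proof of Lemma 3.* **Linear statistics.** Each $f$ takes values in $[0,1]$. The corresponding sum has mean $e=\sum f_i(x_i-\lambda_i)$ and variance at most $\sum f_i\lambda_i+|e|$. Here $\sum f_i\lambda_i$ is at most $\rho s^2/\sqrt d$ for $f=\mathbf 1_G$, and at most $\rho s\sqrt J$ otherwise. Both bounds are $O(s^2J^{-19})$.

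By Chebyshev's inequality, each of the $O(J^3)$ checks rejects $q$ with probability $O(J^{-7})$. A check with $|e|>2sJ^{-6}$ rejects with probability $1-o(1)$.

**Total collisions.** The mean is $e=\frac12\sum_{i\notin G}x_i^2$, and the variance is $e+\sum_{i\notin G}x_i^3\le e+(2e)^{3/2}$. Under $q$, we have $e=O(J^{4/3})$ and Markov's inequality applies. If $e>2J^2$, Chebyshev's inequality applies.

**The quadratic statistic.** All sums and norms below are over $G$. With $e=\mathbb E_pT$,

$$T-e=\tfrac12\sum g_i\big((N_i-x_i)^2-N_i\big)+\sum g_i\Delta_i(N_i-x_i). \tag{19}$$

The two sums are centered and uncorrelated. The first has variance $\frac12\|gx\|_2^2$. The second has variance $\sum g_i^2\Delta_i^2x_i\le2e\|gx\|_\infty$.

Put $\delta=J^{-1/3}\sqrt{2e}$. We have $\|g\Delta\|_2\le\delta$, $\|g\lambda\|_2=\sqrt2\sigma$ and $\|g\lambda\|_\infty\le\rho/\sqrt d$. Hence

$$\big|\|gx\|_2-\sqrt2\sigma\big|\le\delta,\qquad\|gx\|_\infty\le\rho/\sqrt d+\delta .$$

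In particular, $\operatorname{Var}T=O(1+e^{3/2})$. Chebyshev's inequality handles both $e=0$ and $e>2\log J$.

Now suppose $e\le2\log J$ and $G$ is active, so that $\sigma^2=\Omega(J^{-1/4})$. The second sum in (19) has variance $O(J^{-1/3}\log^{3/2}J)=o(\sigma^2)$. The first has variance $(1+o(1))\sigma^2$. For $N\sim\mathrm{Poi}(x)$,

$$\mathbb E\big((N-x)^2-N\big)^4\le C(x^2+x^4).$$

The fourth moments of the summands in the first sum therefore total

$$O\big((J^{-4/3}+\|gx\|_\infty^2)\sigma^2\big)=o(\sigma^4). \tag{20}$$

Lyapunov's theorem applies along every sequence of local instances, which proves the uniform statement. $\square$

## D DETAILS OF THE SIMULATION LOWER BOUND

### D.1 THE GAUSSIAN CHANNEL

*Proof of Lemma 4.* If $G$ is inactive, draw null data. Otherwise, let $\mathcal L_h$ be the likelihood ratio on $G$. Under the null, $T/\sigma$ is asymptotically standard normal in both models. We claim that, uniformly for $h\le K$,

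$$\log\mathcal L_h=hT/\sigma-h^2/2+o_P(1). \tag{21}$$

In the collision experiment,

$$\log\mathcal L_h=\int_G\log(1+v)\,d(Y-w)+\int_G(\log(1+v)-v)\,dw .$$

Since $\sup_Gv=o(1)$ and $\int_Gv^2dw=h^2$, Taylor expansion proves (21).

In the sampling problem, coordinate $i$ has likelihood ratio

$$\tfrac12\sum_\pm(1\pm\sqrt{v_i})^{N_i}e^{\mp\lambda_i\sqrt{v_i}}=1+\xi_i+r_i,\qquad\xi_i=\tfrac12v_i\big((N_i-\lambda_i)^2-N_i\big).$$

Under the null, this ratio has second moment $\cosh(\lambda_iv_i)$. Its inner product with $\xi_i$ is $(\lambda_iv_i)^2/2=\mathbb E\xi_i^2$. Thus $r_i$ is centered, and

$$\mathbb Er_i^2=\cosh(\lambda_iv_i)-1-\tfrac12(\lambda_iv_i)^2=O((\lambda_iv_i)^4).$$

By (16) and $\sum(\lambda_iv_i)^2=2h^2$, both $\sum r_i$ and $\sum r_i^2$ are $o_P(1)$. Also $\sum\xi_i=hT/\sigma$, and (20) gives $\sum\mathbb E\xi_i^4=o(1)$. Hence $\max|\xi_i|=o_P(1)$ and $\sum\xi_i^2=h^2+o_P(1)$. Expanding the logarithms proves (21).

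By a quantile coupling, place the null data on one space with a standard normal $Z$ such that $Z-T/\sigma=o_P(1)$. The channel is the conditional law of the data given $Z$. On input $\mathcal N(h,1)$, its output has density $\mathbb E[e^{hZ-h^2/2}\mid\text{data}]$ relative to the null.

By (21) and uniform integrability of $e^{hZ-h^2/2}$, we have $\mathbb E(e^{hZ-h^2/2}-\mathcal L_h)_+=o(1)$. Both variables have mean one, so their $L^1$ distance is $o(1)$. Conditioning on the data does not increase it. $\square$

### D.2 FROM COLLISIONS TO COUNTS

*Proof of Lemma 5.* Fix $i\notin G$ and drop the subscript. Put $t=\lambda(1+v)=O(J^2/s)$ and $e=\lambda t/2=\mathbb EY$. Since $\lambda X_v\le2t$, the mixed Poisson count satisfies

$$\mathbb P(N=1)=\lambda+O(\lambda t),\qquad\mathbb P(N=2)=e(1+O(t)),\qquad\mathbb P(N\ge3)=O(et).$$

The simulated count satisfies the same three estimates. Summing over the outcomes $0$, $1$, $2$ and at least $3$ bounds the squared Hellinger distance by

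$$O\big((\lambda t)^2+(\lambda t)^2/\lambda+et^2+et\big)=O(et).$$

Squared Hellinger distance is subadditive over products, and $\sum_{i\notin G}e_i=O(J^{7/3})$. The total is $O(J^{13/3}/s)=o(1)$. $\square$

## E THE COROLLARIES AND COMPLETION OF THEOREM 1

*Proof of Theorem 1(c).* By (17) and $N^*=\Theta(n_0)$, it suffices to approximate $R(\rho n_0)$ to a small fixed accuracy on a fixed finite grid of $\rho$. Proposition 1 and Lemma 6(b) allow us to use $F_\rho(0)$, with $K$ and $J$ depending only on $\alpha,\beta,\eta$. Its coefficients come from one pass over $q$.

Round each parameter in the box upward to a fine grid containing the upper endpoints. This preserves (7). By (6), it changes the law by a uniformly small amount. Next, truncate the observations and discretize $Z$. The Gaussian likelihood ratios are uniformly Lipschitz on the retained range, so this also changes the risk by an arbitrarily small amount.

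There are now boundedly many alternatives and outcomes. The risk is the value of a linear program in the rejection probabilities. $\square$

Passing to subsequences in (17) gives the following consequence. If $R(\rho n_0)\to f(\rho)$ for every $\rho>0$, then

$$N^*/n_0\to\inf\{\rho:f(\rho)\le\beta\}\in(0,\infty). \tag{22}$$

*Proof of Corollary 2.* In (a), the solution of (2) is $\tau=(2\varepsilon/\sum q_i^{2/3})^3=o(q_k)$. Therefore

$$d=\sum_i(q_i/q_1)^{2/3},\qquad n_0=\frac{\|q\|_{2/3}}{4\varepsilon^2}.$$

For fixed $J$, eventually $G=[k]$, so $A=2^{-3/4}\rho^{-1/2}$, $B=0$ and $\theta_0=1/2$. For small $|\theta|$ and large $K$,

$$F_\rho(\theta)=e^{-1/K}\,\Phi\big(z_\alpha-2^{3/2}\rho(\tfrac12+\theta)^2\big).$$

By (9), $R(\rho n_0)\to\Phi(z_\alpha-\rho/\sqrt2)$. Now apply (22).

In (b), the total collision count has mean $W(1+\bar v)$, where $W=n^2/(2k)$ and $\bar v$ is the average of the $v_i$. Jensen's inequality gives $\bar v\ge a^{-1}(\varepsilon)$. The constant profile attains equality, and the total is sufficient for testing against it. Hence $R^{\rm col}$ is the stated Neyman–Pearson risk.

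If $\alpha=1/3$ and $W\le\log(3/2)$, the optimal test accepts only at count zero, and the risk is $\frac23e^{-Wa^{-1}(\varepsilon)}$. Setting this equal to $1/3$ gives the explicit value of $W$. That value is at most $\log(3/2)$ when $\varepsilon\ge\log2/\log3$. $\square$

*Proof of Corollary 1.* If $\varepsilon H_k\to0$, use Corollary 2(a) and $\sum_{i\le k}i^{-2/3}\sim3k^{1/3}$.

Otherwise write $u_i=\kappa_km/i$, where $\kappa_k=1/(\tau H_km)$. Since $\sum_{m<i\le k}1/i=\varepsilon H_k+O(1/m)$, equation (2) becomes

$$\sum_{i\le k}\frac1i\Big(a\big(v^*(\kappa_km/i)\big)-\mathbf 1\{i>m\}\Big)=O(1/m).$$

With a fixed $\kappa$ in place of $\kappa_k$, the summands are $O(i^{-1}\min\{(i/m)^{1/3},(m/i)^{1/2}\})$. Dominated convergence shows that the sum tends to

$$\int_{e^{-\ell}}^\infty\Big(a\big(v^*(\kappa t)\big)-\mathbf 1\{t<1\}\Big)\frac{dt}t. \tag{23}$$

This is continuous and strictly decreasing in $\kappa$, and it changes sign. Hence $\kappa_k$ converges to its unique zero $\kappa$.

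Likewise, for every piecewise continuous $f=O(\omega)$,

$$\frac1m\sum_{i\le k}f(u_i)\to\int_{e^{-\ell}}^\infty f(\kappa t)\frac{dt}{t^2}. \tag{24}$$

Taking $f=\omega$ gives $s^2/m\to D\in(0,\infty)$. Thus $d=\Theta(m^{1/3})\to\infty$ and $n_0\sim\kappa H_k\sqrt{m/D}$.

Consider the frame $u=\kappa t$, $d\nu=dt/(Dt^2)$ on $(e^{-\ell},\infty)$, and mark its risks with a superscript $\infty$. Its null rate is $c^2/2$, where $c=\rho\kappa/\sqrt D$. Because (23) vanishes, its constraint $\Gamma\ge0$ is exactly (4).

Fix large $K$ and $J$. By (24), the coefficients of the reduced experiment for $q$ converge to those for this frame. The limiting $\gamma_G$ is $O(J^{-1/3})$, so $G$ is eventually inactive in both. On the compact parameter box, the laws converge uniformly in total variation, and $\Gamma^{\rm red}$ converges uniformly. Proposition 1 therefore gives, eventually,

$$V^\infty_\rho(3\eta)-3\eta\le R(\rho n_0)\le V^\infty_\rho(-3\eta)+3\eta .$$

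By Lemma 6(b), $R(\rho n_0)\to V^\infty_\rho(0)$. Equation (22) now yields $N^*\sim c_\ell H_k\sqrt m$, with $0<c_\ell<\infty$. For fixed $\varepsilon$, we have $\ell=\infty$ and $m\sim e^{-\gamma\varepsilon}k^{1-\varepsilon}$, which gives the formula in the abstract. $\square$
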